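\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal R}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}

\title{When a bang-bang switch opens into a singular arc: width and profile in fractional optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study perturbations of a regular bang-bang switch in single-input control-affine problems with Caputo dynamics. For uniformly $C^2$ data and orders tending to a limit in $(1/2,1]$, the sign of one coefficient decides whether the switch survives. If it is negative, the jump becomes a continuous transition, almost all of which is a singular arc. We determine its width asymptotically and prove that its limiting shape is an incomplete beta function. As the order $\alpha$ tends to one, the width is exponentially small in $1/(1-\alpha)$, with an explicit rate. The sign criterion fails for every $\alpha\le1/2$. We also treat the resource management problem of Ali, Lobo Pereira and Gama, for every $\alpha\in(0,1)$ and every horizon long enough to contain a switch. A small saturation $\delta>0$ of the growth law produces a transition of width asymptotic to $C\delta^{1/(1-\alpha)}$, and the best bang-bang control with at most $N$ switches loses an amount of exact order $\delta^{2/(1-\alpha)}N^{-\alpha}$.
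\end{abstract}

\end{frontmatter}

\section{Introduction}

Fractional optimal control problems (FOCPs) describe the optimization of systems with memory. When the control enters linearly, one usually tries to solve them as in the classical theory: find the zeros of the switching function and let the control jump there. Ali, Lobo Pereira and Gama \cite{ALG} illustrate their maximum principle in this way, on a resource management problem whose optimal control jumps once. For ordinary differential equations with one input the procedure is robust. The derivative of the switching function does not contain the control, so a simple zero stays simple under small perturbations (see \cite{Fel} for the stability theory of bang-bang controls).

The theory of necessary conditions for FOCPs now includes the general maximum principles of Bergounioux and Bourdin \cite{BB} and of Lin and Yong \cite{LY}, and higher order conditions such as those of Yusubov and Mahmudov \cite{YM}. Linear systems are treated in \cite{Mat,Gom}. To our knowledge, this literature does not determine what becomes of a switch under a nonlinear perturbation. The closest result that we know comes from free boundary theory. Allen, Lindgren and Petrosyan \cite{ALP} proved that the two phases of the obstacle problem for $(-\Delta)^s$, $s\le1/2$, are uniformly separated. A one-dimensional version of their problem appears below as a scaling limit. We also borrow two standard tools from the study of obstacle problems, comparison with translates and touching by a parabola (see \cite{Sil}). Our limiting profile comes from the classical Riesz equilibrium measure of an interval \cite{Lan}, which also occurs in optimal trade execution \cite{GSS}.

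In this paper we determine how far the single switch picture of \cite{ALG} extends. Consider dynamics $f_0+uf_1$ with $u\in[0,1]$, of order $\alpha<1$ bounded away from $1/2$ from above. Suppose that the switching function is uniformly close to one with a simple zero of slope $-\beta<0$. We prove that the switch survives exactly when the coefficient $B=p^TD_xf_1\,f_1$ is nonnegative at the start of the transition. If $B<0$, the control passes continuously from $1$ to $0$ in a time $d$ with
\[
d^{\,1-\alpha}\sim\frac{\Gamma(\alpha/2)\Gamma(2-\alpha)}{\Gamma(\alpha)\Gamma(1-\alpha/2)}\cdot\frac{|B|}{\beta+|B|},
\]
and the limiting shape of the transition depends only on the order. The example of \cite{ALG} lies on the borderline $B=0$. For every $\alpha\in(0,1)$ we show that an arbitrarily small saturation of its growth law destroys the bang-bang property, and we prove matching lower and upper bounds for the cost of using bang-bang controls nevertheless.

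Section~2 collects the facts on fractional integrals and potentials that we need. Section~3 states and proves the general theorem and shows that its restriction on the order cannot be removed. The resource problem is the subject of Section~4, and Section~5 contains conclusions and open questions.

\section{Some preliminaries on fractional integrals and potentials}

We write $\Delta_hF(t)=F(t+h)-F(t)$ and $\Delta_h^2F=\Delta_hF+\Delta_{-h}F$. The letters $c$ and $C$ denote positive constants that may change from line to line. In this section they are uniform for $\alpha\in[\alpha_0,1)$, for any fixed $\alpha_0>0$, except as stated in Lemma 2.1.

\head{Definition 2.1.} For $0<\alpha\le1$ and $T>0$, put
\[
\kappa(t)=\frac{|t|^{\alpha-1}}{\Gamma(\alpha)},\qquad k(t)=\kappa(T-t).
\]
The left and right Riemann-Liouville integrals are
\[
I_+F(t)=\int_0^t\kappa(t-s)F(s)\,ds,\qquad I_-F(t)=\int_t^T\kappa(s-t)F(s)\,ds.
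\]
The Caputo equation ${}^C_0D^\alpha_tx=F$, $x(0)=x_0$, means $x=x_0+I_+F$.

\medskip
We use freely the fractional Gronwall inequality and the fact that $I_\pm$ map bounded functions to $\alpha$-H\"older functions \cite{SKM,LY}.

\head{Lemma 2.1.} Let $W\subset(0,T)$ be a compact interval and let $u:[0,T]\to[0,1]$ be measurable. Let $F=F_0+uF_1$, where $F_0$ and $F_1$ have norm at most one in $L^1(0,T)$ and in $C^\alpha$ of a fixed neighbourhood of $W$. For $t\in W$ and small $|h|$,
\[
\Delta_hI_\pm F(t)=F_1(t)\,\Delta_hI_\pm u(t)+\lambda_\pm(t)h+O(|h|^\vartheta),\qquad|\lambda_\pm(t)|\le C.
\]
Here $\vartheta=2\alpha$ if $\alpha>1/2$, and $\vartheta=3\alpha/2$ otherwise. The constants may depend on $\alpha$, but are uniform on $[\alpha_0,1)$ if $\alpha_0>1/2$.

\head{Proof.} By symmetry we consider $I_+$. Since $I_+1$ is smooth near $W$, it suffices to expand $I_+e$, where $e(s)=F(s)-F_0(t)-u(s)F_1(t)$. Near $t$ we have $|e(s)|\le2|s-t|^\alpha$. Hence the region $|s-t|\le2|h|$ contributes $O(|h|^{2\alpha})$. For $s<t-2|h|$,
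\[
\Delta_h\kappa(t-s)=h\kappa'(t-s)+O\big((1-\alpha)h^2(t-s)^{\alpha-3}\big),
\]
and the error term also contributes $O(|h|^{2\alpha})$. There remains $h\int_0^{t-2|h|}\kappa'(t-s)e(s)\,ds$, whose integrand is $O((t-s)^{2\alpha-2})$ near $t$. If $\alpha>1/2$, this integral equals $\int_0^t\kappa'(t-s)e(s)\,ds+O(|h|^{2\alpha-1})$. If $\alpha\le1/2$, it is $O(|h|^{2\alpha-1}\log(1/|h|))$. \hfill$\square$

\head{Definition 2.2.} For $\alpha<1$ and a bounded measurable function $U$ on $\mathbb R$, the normalized Riesz potential is
\[
\R U(t)=\int_{\mathbb R}\big(\kappa(t-s)-\kappa(s)\big)U(s)\,ds.
\]

We have $\Delta_h\R U=(\Delta_h\kappa)*U$, and the positive and negative parts of $\Delta_h\kappa$ both have integral $\int_{-|h|/2}^{|h|/2}\kappa$. Thus, if $0\le U\le1$,
\begin{equation}\label{upper}
|\Delta_h\R U|\le\frac{2^{1-\alpha}}{\Gamma(1+\alpha)}|h|^\alpha.
\end{equation}
If also $U=1$ on $(-\infty,a)$ and $U=0$ on $(a+d,\infty)$, then
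\begin{equation}\label{lower}
\Delta_d\R U(a)\le-\frac{2-2^{1-\alpha}}{\Gamma(1+\alpha)}\,d^\alpha.
\end{equation}
Indeed, the left half-line contributes $-d^\alpha/\Gamma(1+\alpha)$. On $[a,a+d]$ the kernel is positive only on the right half, where its integral is $(2^{1-\alpha}-1)d^\alpha/\Gamma(1+\alpha)$.

The next lemma is classical \cite{Lan,SKM}. We include the proof to record the dependence on $\alpha$.

\head{Lemma 2.2.} Let $\alpha<1$, let $\nu$ be bounded with compact support, and put $V=\kappa*\nu$. The kernel $\kappa$ is positive definite, and the following hold.
\begin{itemize}
\item[(a)] There is a constant $0<A_\alpha\le C/(1-\alpha)$ such that, in $L^2(\mathbb R)$,
\[
\nu=-\lim_{\varepsilon\downarrow0}A_\alpha\int_\varepsilon^\infty\Delta_h^2V\,\frac{dh}{h^{1+\alpha}}.
\]
\item[(b)] If $K>0$ and $V\le K$ a.e.\ on $\{\nu>0\}$, then $V\le K$ everywhere.
\end{itemize}

\noindent\textbf{Proof.} The Fourier transform of $\kappa$ is $2\cos(\pi\alpha/2)|\omega|^{-\alpha}>0$. Take
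\[
A_\alpha=\frac{\alpha}{4\Gamma(1-\alpha)\cos^2(\pi\alpha/2)}.
\]
The truncated expression in (a) is then a Fourier multiplier applied to $\nu$, with values in $[0,1]$ that increase to one. This proves (a). For (b), the function $\zeta=(V-K)_+$ is continuous with compact support, and $\Delta_h\zeta\,\Delta_hV\ge(\Delta_h\zeta)^2$. By (a),
\[
0\ge\int\zeta\nu\ge A_\alpha\int_0^\infty\|\Delta_h\zeta\|_{L^2}^2\,\frac{dh}{h^{1+\alpha}},
\]
so $\zeta=0$. \hfill$\square$

\head{Definition 2.3.} For $0<\alpha\le1$, the \emph{transition profile} $U_\alpha$ equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and is given in between by
\[
U_\alpha(\xi)=\frac{\Gamma(2-\alpha)}{\Gamma(1-\alpha/2)^2}\int_\xi^1\big(s(1-s)\big)^{-\alpha/2}ds.
\]
We also put
\[
c_\alpha=\frac{\Gamma(\alpha/2)\Gamma(2-\alpha)}{\Gamma(\alpha)\Gamma(1-\alpha/2)}.
\]
In particular, $c_1=1$ and $U_1(\xi)=\frac2\pi\arccos\sqrt\xi$ on $[0,1]$.

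\head{Lemma 2.3.} For $\alpha<1$, the function $\Phi_\alpha(\xi)=-c_\alpha\xi-\R U_\alpha(\xi)$ is positive for $\xi<0$, zero on $[0,1]$, and negative for $\xi>1$. At distance $s$ from $[0,1]$,
\begin{equation}\label{nondeg}
|\Phi_\alpha|\ge c(1-\alpha)\min(s,1)^2.
\end{equation}
Moreover, $|\Delta_hU_\alpha|\le C|h|^{1-\alpha/2}$ and $|\Delta_h^2\R U_\alpha|\le C|h|^{1+\alpha/2}$.

\head{Proof.} The probability measure $\mu=-dU_\alpha$ is the Riesz equilibrium measure of $[0,1]$, so its potential $\kappa*\mu$ is constant on $[0,1]$ (see \cite[Chapter II]{Lan} or \cite{GSS}). Evaluating the beta integral at $0$ shows that the constant is $c_\alpha$. We have $\Phi_\alpha(0)=0$ and $\Phi_\alpha'=\kappa*\mu-c_\alpha$. At distance $s$ from $[0,1]$, the symmetry of $\mu$ and the convexity of $\kappa$ give
\[
-\Phi_\alpha'=\int\big(\kappa(\eta)-\kappa(\eta+s)\big)d\mu(\eta)\ge\kappa(1)-\kappa(1+s)\ge c(1-\alpha)\min(s,1).
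\]
This proves the signs and (\ref{nondeg}). The bound for $\Delta_hU_\alpha$ follows from the definition, and $|\Delta_h^2\R U_\alpha|\le\|\Delta_h\kappa\|_{L^1}\|\Delta_hU_\alpha\|_\infty$. \hfill$\square$

\section{The FOCP statement and its switching theorem}

We consider the problem of \cite{ALG} with dynamics affine in a scalar control:
\begin{eqnarray*}
(P)\ \mbox{Minimize}&&g(x(T))\\
\mbox{subject to}&&{}^C_0D^\alpha_tx(t)=f_0(t,x(t))+u(t)f_1(t,x(t)),\\
&&x(0)=x_0\in\mathbb R^n,\qquad u(t)\in[0,1].
\end{eqnarray*}
Here $g$ is $C^1$ and controls are measurable. As in \cite{ALG}, a cost given by a fractional integral of order $\alpha$ is included by adding a state variable.

\head{Definition 3.1.} An \emph{extremal} is a trajectory and control $(x,u)$, together with a vector $\bar p\in\mathbb R^n$ and the solution $p$ of
\begin{equation}\label{adj}
p=k\,\bar p+I_-\big[(D_xf_0+uD_xf_1)^Tp\big],
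\end{equation}
such that $u=1$ a.e.\ on $\{\phi>0\}$ and $u=0$ a.e.\ on $\{\phi<0\}$. Here
\[
\phi(t)=p(t)^Tf_1(t,x(t))
\]
is the \emph{switching function}. A \emph{singular arc} is an interval on which $\phi$ vanishes. We also put
\[
B(t)=p(t)^TD_xf_1(t,x(t))\,f_1(t,x(t)).
\]

For fields as in (H1) below, $(P)$ has an optimal process, and every optimal process is an extremal with $\bar p=-\nabla g(x(T))$ \cite{BB}. The terminal condition thus prescribes the coefficient of the singular function $k$. This replaces the pointwise condition on $p(T)$ stated in the preprint of \cite{ALG}.

Fix $T$ and $n$, and let $(x_j,u_j,p_j)$ be extremals of orders $\alpha_j<1$. The fields and the initial state may depend on $j$. Our assumptions are the following.

\begin{itemize}
\item[(H1)] The fields $f_0,f_1$ are bounded in $C^2([0,T]\times\mathbb R^n)$, and the vectors $\bar p$ are bounded, uniformly in $j$.
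\item[(H2)] $\alpha_j\to\alpha_*\in(1/2,1]$.
\item[(H3)] On a compact interval $W\subset(0,T)$ centred at $\tau$, the functions $\phi_j$ converge uniformly to a function $\phi_*$. Its only zero in $W$ is $\tau$, and $\phi_*'(\tau)=-\beta<0$.
\end{itemize}

Hypothesis (H3) says that we are perturbing a regular switch from $1$ to $0$. The opposite direction is covered by replacing $u$ with $1-u$, which leaves $B$ unchanged. For large $j$, let $a_j$ and $b_j$ be the first and last zeros of $\phi_j$ in $W$. Both tend to $\tau$. Within $W$ we have $u_j=1$ before $a_j$ and $u_j=0$ after $b_j$. Put $d_j=b_j-a_j$, and let $B_j$ be the value of $B$ at $a_j$ along the $j$-th extremal. Controls that agree a.e.\ are identified.

\head{Theorem 3.1.} Under (H1)--(H3), the following hold for all large $j$.
\begin{itemize}
\item[(i)] If $B_j\ge0$, then $d_j=0$. Thus $u_j$ is bang-bang on $W$ with one switch.
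\item[(ii)] If $B_j<0$, then $d_j>0$ and $u_j$ is continuous on $W$. As $j\to\infty$ through such indices,
\begin{equation}\label{main}
d_j^{\,1-\alpha_j}\sim c_{\alpha_j}\frac{|B_j|}{\beta+|B_j|},\qquad
\max_{0\le\xi\le1}\big|u_j(a_j+d_j\xi)-U_{\alpha_*}(\xi)\big|\to0.
\end{equation}
In particular, there is a singular arc of length $(1-o(1))d_j$ on which $0<u_j<1$.
\end{itemize}

If $\alpha_*<1$, the proof shows that $B_j\to0$, so in case (ii) we have $d_j\sim(c_{\alpha_j}|B_j|/\beta)^{1/(1-\alpha_j)}$. If $\alpha_*=1$, the coefficient need not be small, and we obtain a statement about fractional versions of classical problems.

\head{Corollary 3.1.} Fix data with $f_0,f_1$ bounded in $C^2$. Suppose that for $\alpha=1$ the problem $(P)$ has a unique optimal control, and that its switching function satisfies $\phi(\tau)=0$ and $\phi'(\tau)=-\beta<0$ at some $\tau\in(0,T)$. Let $u_\alpha$ be any optimal control for an order $\alpha<1$ close to one. If $B(\tau)>0$, then $u_\alpha$ has a single jump near $\tau$. If $B(\tau)<0$, it has instead a continuous transition of width
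\[
\exp\left(-\frac{\log\big(1+\beta/|B(\tau)|\big)+o(1)}{1-\alpha}\right),\qquad\alpha\uparrow1,
\]
whose rescaled shape tends uniformly to $\frac2\pi\arccos\sqrt\xi$.

\head{Proof of Theorem 3.1}

\medskip
The state depends on the past of the control and the adjoint on its future. The key observation is that these two dependences combine, in the switching function, into one symmetric Riesz potential.

It suffices to argue along subsequences. We may therefore assume that $B_j\to B_*$ and that all indices fall under the same case. We omit the index $j$, except in $B_j$. Let $\tilde u$ equal $u$ on $[a,b]$, $1$ on $(-\infty,a)$ and $0$ on $(b,\infty)$.

By (H1) and Gronwall's inequality, $|p|\le Ck$. Hence $x$, $p$ and $B$ are uniformly $\alpha$-H\"older near $W$. Lemma 2.1 gives
\[
\Delta_hx=f_1\,\Delta_hI_+u+\cdots,\qquad\Delta_hp=(D_xf_1)^Tp\;\Delta_hI_-u+\cdots,
\]
where the dots stand for a term linear in $h$ with bounded coefficient, plus $O(|h|^{2\alpha})$. By Taylor's formula,
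\[
\Delta_h\phi=(\Delta_hp)^Tf_1+p^TD_xf_1\,\Delta_hx+h\,p^T\partial_tf_1+O(|h|^{2\alpha}).
\]
Both fractional integrals therefore appear with the coefficient $B(t)$. Since $u=\tilde u$ on $W$, the function $I_+u+I_-u-\R\tilde u$ has uniformly bounded first and second derivatives on the middle half of $W$. Thus, for $t$ and $t+h$ in a fixed neighbourhood of $\tau$,
\begin{equation}\label{exp}
\Delta_h\phi(t)=B(t)\,\Delta_h\R\tilde u(t)-\ell(t)h+O(|h|^{2\alpha}),\qquad|\ell(t)|\le C.
\end{equation}

We may assume that $\ell(a)\to\ell_*$. For fixed small $h>0$ we have $\Delta_h\R\tilde u(a)=-h^\alpha/\Gamma(1+\alpha)+O(d^\alpha)$. Passing to the limit in (\ref{exp}) at $t=a$ gives
\[
\phi_*(\tau+h)=-\frac{B_*h^{\alpha_*}}{\Gamma(1+\alpha_*)}-\ell_*h+O(h^{2\alpha_*}).
\]
The left side is $-\beta h+o(h)$, and $2\alpha_*>1$. Consequently
\begin{equation}\label{ell}
\ell_*=\beta-B_*,\qquad\mbox{and}\quad B_*=0\ \mbox{ if }\ \alpha_*<1.
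\end{equation}

Suppose first that $B_j\ge0$ and $d>0$. Take $t=a$ and $h=d$ in (\ref{exp}). By (\ref{lower}) and $d^\alpha\ge d$,
\[
\ell(a)+\frac{2-2^{1-\alpha}}{\Gamma(1+\alpha)}B_j\le Cd^{2\alpha-1}.
\]
The right side tends to zero, whereas the left side tends to $\beta$ by (\ref{ell}). This contradiction proves (i).

Now suppose that $B_j<0$. Then $\ell(a)=\beta+|B_j|+o(1)$. Define $w>0$ by
\begin{equation}\label{w}
w^{1-\alpha}=c_\alpha|B(a)|/\ell(a).
\end{equation}
By (\ref{ell}), $w^{1-\alpha}$ has a limit less than one, and the limit is zero if $\alpha_*<1$. Hence
\begin{equation}\label{small}
w^\gamma=o(1-\alpha)\qquad\mbox{for every }\gamma>0.
\end{equation}
We claim that $d/w$ is bounded. If $d>0$, then (\ref{exp}) with $t=a$ and $h=d$, together with (\ref{upper}), gives
\[
(d/w)^{1-\alpha}\big(1-Cd^{2\alpha-1}\big)\le\frac{2^{1-\alpha}}{c_\alpha\Gamma(1+\alpha)}\le e^{C(1-\alpha)}.
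\]
The last inequality holds because the middle expression is smooth in $\alpha$ and equals one at $\alpha=1$. If $\alpha_*<1$, the claim follows. If $\alpha_*=1$, we first obtain $\limsup d^{1-\alpha}<1$, hence $d^{2\alpha-1}=o(1-\alpha)$, and the same inequality then proves the claim.

We rescale by putting
\begin{equation}\label{scale}
U(\xi)=\tilde u(a+w\xi),\qquad\Phi(\xi)=\frac{\phi(a+w\xi)}{|B(a)|\,w^\alpha}.
\end{equation}
The following auxiliary result identifies the limit. It allows any positive limiting order, which will be needed in Section~4.

\head{Lemma 3.1.} Fix $M\ge1$ and put $D=[-3,M+3]$. Consider a sequence of orders $\alpha<1$ tending to $\alpha_*\in(0,1]$, of measurable functions $U:\mathbb R\to[0,1]$, and of continuous functions $\Phi:D\to\mathbb R$. Assume the following, with constants uniform along the sequence.
\begin{itemize}
\item[(a)] The first zero of $\Phi$ is $0$ and its last zero is $z\le M$. We have $U=1$ on $(-\infty,0)$ and a.e.\ on $\{\Phi>0\}$, and $U=0$ on $(z,\infty)$ and a.e.\ on $\{\Phi<0\}$.
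\item[(b)] $|\Phi(\xi)+c_\alpha\xi+\R U(\xi)|\le\rho$ on $D$, where $\rho>0$ and $\rho^\gamma=o(1-\alpha)$ for every $\gamma>0$.
\item[(c)] For each $\xi\in[-2,M+2]$ there are numbers $q\ge1/2$ and $\lambda$, with $|\lambda|\le C$, such that
\[
|\Delta_h\Phi(\xi)+q\,\Delta_h\R U(\xi)+\lambda h|\le C|h|^{3\alpha/2}\qquad\mbox{for }|h|\le1.
\]
\end{itemize}
Then, far enough along the sequence, $U$ is continuous. Moreover $z\to1$, and $U\to U_{\alpha_*}$ uniformly on $\mathbb R$.

\head{Proof of Lemma 3.1}

\medskip
\emph{Step 1: comparison of potentials.} Put $m=\int_0^\infty U-\frac12$, and
\[
U^\circ=U_\alpha(\cdot-m),\quad\Phi^\circ=\Phi_\alpha(\cdot-m),\quad\nu=U-U^\circ,\quad V=\kappa*\nu.
\]
The function $\nu$ is supported in $[-1,M+1]$ and has integral zero. By (b),
\begin{equation}\label{diff}
\Phi-\Phi^\circ=-V+r+r_0\quad\mbox{on }D,\qquad|r|\le\rho,
\end{equation}
where $r_0$ is a constant. At almost every point where $\nu>0$ we have $U>0$ and $U^\circ<1$, so $\Phi\ge0\ge\Phi^\circ$. The reverse inequalities hold where $\nu<0$. Thus $\nu(\Phi-\Phi^\circ)\ge0$ a.e., and integration of (\ref{diff}) against $\nu$ gives $\int\nu V\le C\rho$.

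Let $\chi$ be the uniform probability density on an interval of length $\rho$. Then $\int\chi\,(\kappa*\chi)\le C\rho^{\alpha-1}$. The Cauchy-Schwarz inequality for the positive definite kernel $\kappa$ gives $|\int\chi V|\le C\rho^{\alpha/2}$. Since $V$ is uniformly $\alpha$-H\"older by (\ref{upper}), it follows that $\|V\|_\infty\le C\rho^{\alpha/2}$.

The function $\Phi-\Phi^\circ$ has a zero in $D$. Indeed, if $\nu\ne0$, then $\nu$ takes both signs and the preceding inequalities apply. If $\nu=0$, both functions vanish on $(m,m+1)$. Hence $|r_0|\le C\rho^{\alpha/2}$. With $\sigma=C\rho^{\alpha/4}$ for a suitable $C$, we obtain
\begin{equation}\label{sigma}
|V|\le\sigma^2\ \mbox{ on }\mathbb R,\qquad|\Phi-\Phi^\circ|\le\sigma^2\ \mbox{ on }D.
\end{equation}
We may assume $\sigma\le1/2$.

\emph{Step 2: continuity.} Let $0<|h|\le1$ and $\theta=\min(1,3\alpha/2)$, so that $\theta>\alpha$. The function $\Delta_hU$ is supported in $[-1,M+1]$, and $\kappa*\Delta_hU=\Delta_h\R U$. Almost everywhere on $\{\Delta_hU>0\}$ we have $\Delta_h\Phi\ge0$ by (a), and hence $\Delta_h\R U\le C|h|^\theta$ by (c). Lemma 2.2(b) extends this inequality to all of $\mathbb R$. Using both signs of $h$, we obtain $|\Delta_h\R U|\le C|h|^\theta$.

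The function $\R U^\circ$ is Lipschitz, so $V$ is bounded and $\theta$-H\"older. The limit in Lemma 2.2(a) is therefore uniform. Thus $\nu$ and $U$ are continuous, the relations in (a) hold everywhere, and for every $\xi$,
\begin{equation}\label{inv}
\nu(\xi)=-A_\alpha\int_0^\infty\Delta_h^2V(\xi)\,\frac{dh}{h^{1+\alpha}}.
\end{equation}

\emph{Step 3: a uniform bound for $\nu$.} Suppose that $\xi_1\in[-2,M+2]$ satisfies
\begin{equation}\label{touch}
\Delta_h^2\Phi(\xi_1)\ge-2h^2\qquad\mbox{for }0<h\le\sigma.
\end{equation}
Adding (c) for $h$ and $-h$ cancels the linear term and gives $\Delta_h^2\R U(\xi_1)\le Ch^{3\alpha/2}$ for these $h$. By Lemma 2.3, $\Delta_h^2V(\xi_1)$ has an upper bound of the same form. Split (\ref{inv}) at $h=\sigma$ and use (\ref{sigma}) for larger $h$. This gives
\begin{equation}\label{eta}
\nu(\xi_1)\ge-\eta,\qquad\mbox{where }\ \eta=\frac{C\sigma^{\alpha/2}}{1-\alpha}\to0.
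\end{equation}

Now let $\nu(\xi_0)<0$. Then $U(\xi_0)<1$, so $\Phi(\xi_0)\le0$. If $\xi_0+2\sigma>m+1$, Lemma 2.3 gives $\nu(\xi_0)\ge-U^\circ(\xi_0)\ge-C\sqrt\sigma$.

Otherwise $\Phi^\circ\ge0$, and hence $\Phi\ge-\sigma^2$, on $[\xi_0-2\sigma,\xi_0+2\sigma]$. Let $\xi_1$ minimize $\Phi(\xi)+(\xi-\xi_0)^2$ on this interval. The minimum is nonpositive, so $|\xi_1-\xi_0|\le\sigma$. Therefore (\ref{touch}) and (\ref{eta}) hold. If $\xi_1=\xi_0$, we have $\nu(\xi_0)\ge-\eta$. If not, then $\Phi(\xi_1)<0$ and $U(\xi_1)=0$. In this case (\ref{eta}) says that $U^\circ(\xi_1)\le\eta$, and so
\[
\nu(\xi_0)\ge-U^\circ(\xi_0)\ge-\eta-C\sqrt\sigma.
\]
The upper bound is symmetric: one maximizes $\Phi(\xi)-(\xi-\xi_0)^2$ and uses $1-U^\circ$ in place of $U^\circ$. Hence $\|\nu\|_\infty\to0$.

\emph{Step 4: the endpoints.} Since $\sigma^2=o(1-\alpha)$, (\ref{nondeg}) and (\ref{sigma}) show that every zero of $\Phi$ lies within $o(1)$ of $[m,m+1]$. Conversely, $\Phi$ vanishes wherever $0<U<1$. By Step 3, this includes an interval $[m+o(1),m+1-o(1)]$. The first and last zeros are $0$ and $z$, so $m\to0$ and $z\to1$. Finally, $U_\alpha(\cdot-m)\to U_{\alpha_*}$ uniformly. \hfill$\square$

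\medskip
We return to the functions (\ref{scale}). Condition (a) holds with $z=d/w$. By (\ref{w}), the denominator $|B(a)|w^\alpha=\ell(a)w/c_\alpha$ is comparable to $w$. Thus (\ref{exp}) at $t=a$ gives (b) with $\rho=Cw^{2\alpha-1}$, which is small enough by (\ref{small}). At $t=a+w\xi$, it gives (c) with
\[
q=\frac{B(t)}{B(a)}=1+O(w^{2\alpha-1}),\qquad\lambda=\frac{c_\alpha\ell(t)}{\ell(a)},
\]
and with remainder $O(w^{2\alpha-1}|h|^{2\alpha})$. Lemma 3.1 yields continuity, $d/w\to1$, and convergence of the profile. Together with (\ref{w}), this proves (ii). \hfill$\square$

\head{Proof of Corollary 3.1}

\medskip
As $\alpha\uparrow1$, the kernels $\kappa$ and $k$ tend to $1$ in $L^1(0,T)$. Along any sequence of orders, a subsequence of the controls converges weakly-$*$ and the trajectories converge uniformly. Since the dynamics is affine in $u$, the limit is a process of order one. It is optimal, by comparison with the cost of any fixed control, and hence it is the unique optimal process.

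The adjoints are bounded by $Ck$ and are equicontinuous on compact subsets of $[0,T)$. Passing to the limit in (\ref{adj}) shows that they converge locally uniformly to the classical adjoint. Thus (H3) holds and $B_j\to B(\tau)$, and Theorem 3.1 applies. \hfill$\square$

\head{Remark 3.1.} Assertion (i) is false for every fixed $\alpha\le1/2$, so the threshold in (H2) is sharp. Fix $\tau\in(0,T)$ and minimize $y(T)$ subject to
\[
{}^C_0D^\alpha_tx=u,\qquad{}^C_0D^\alpha_ty=(t-\tau)u+\tfrac12\delta x^2,\qquad x(0)=y(0)=0.
\]
Here $B\equiv0$ and $\phi=(\tau-t)k-\delta I_-[kx]$. After cutting off the fields outside the reachable set, (H1) and (H3) hold as $\delta\downarrow0$. For small $\delta$, all zeros of $\phi$ lie in $W$. If there were just one, at $a$, then $x=(t^\alpha-(t-a)_+^\alpha)/\Gamma(1+\alpha)$. As $t\uparrow a$ we would have
\[
\phi'(t)=O(1)+\frac{\delta(1-\alpha)}{\Gamma(\alpha)\Gamma(1+\alpha)}\int_a^T(s-t)^{\alpha-2}(s-a)^\alpha k(s)\,ds\to+\infty.
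\]
This contradicts $\phi>0$ before $a$ and $\phi(a)=0$.

\section{Illustrative example}

We now add a saturation to the growth law in the resource management problem of \cite{ALG}. For $x_0>0$ and $\delta\ge0$, put $G(x)=x/(1+\delta x)$ and consider
\begin{eqnarray*}
(P_\delta)\ \mbox{Minimize}&&J(u)=-I_+[(1-u)x](T)\\
\mbox{subject to}&&{}^C_0D^\alpha_tx(t)=u(t)G(x(t)),\\
&&x(0)=x_0,\qquad u(t)\in[0,1].
\end{eqnarray*}
The original problem is $(P_0)$. All trajectories lie in $[x_0,x_0E_\alpha(T^\alpha)]$, where $E_\alpha$ is the Mittag-Leffler function, so the fields may be cut off to satisfy (H1). Put
\[
s_\alpha=\big(\Gamma(2\alpha)/\Gamma(\alpha)\big)^{1/\alpha},\qquad\tau=T-s_\alpha.
\]
The special structure of this problem lets us treat all orders in $(0,1)$.

\head{Theorem 4.1.} Fix $0<\alpha<1$, $x_0>0$ and $T>s_\alpha$. For each $\delta\ge0$, the problem $(P_\delta)$ has a unique optimal control $u_\delta$. The control $u_0$ equals $1$ before $\tau$ and $0$ after $\tau$. For all sufficiently small $\delta>0$ the following hold, with constants depending only on $\alpha$, $x_0$ and $T$.
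\begin{itemize}
\item[(i)] The control $u_\delta$ is continuous. It equals $1$ on $[0,a]$ and $0$ on $[b,T]$, where $\tau-C\delta\le a<b\le\tau$. As $\delta\downarrow0$,
\[
b-a\sim\left(\frac{c_\alpha\,s_\alpha\,x_0E_\alpha(\tau^\alpha)}{\alpha}\,\delta\right)^{1/(1-\alpha)},
\]
and $u_\delta(a+(b-a)\xi)\to U_\alpha(\xi)$ uniformly on $[0,1]$.
\item[(ii)] Let $J_N$ be the infimum of $J$ over controls with values in $\{0,1\}$ and at most $N$ switches. For every $N\ge1$,
\[
c\,\delta^{2/(1-\alpha)}N^{-\alpha}\le J_N-J(u_\delta)\le C\,\delta^{2/(1-\alpha)}N^{-\alpha}.
\]
In particular, the problem with control set $\{0,1\}$ has no optimal control.
\end{itemize}

The time $\tau$ corrects the value $T-\Gamma(1+\alpha)^{1/\alpha}$ given in the preprint of \cite{ALG}. The difference comes from the terminal condition in (\ref{adj}).

\head{Proof of Theorem 4.1}

\medskip
\emph{Convexity.} We use $v=uG(x)$ as the unknown. Then $x=x_0+I_+v$, and the constraint is $0\le v\le G(x_0+I_+v)$. It defines a convex set, because $G$ is concave. Since $ux=v(1+\delta x)$,
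\[
J=-x_0\int_0^Tk-\int_0^T(\psi_0-\delta x_0k)v+\delta Q(v),\qquad Q(v)=\int_0^Tk\,v\,I_+v,
\]
where
\[
\psi_0(t)=I_-k(t)-k(t)=k(t)\left[\left(\frac{T-t}{s_\alpha}\right)^\alpha-1\right].
\]
The nonnegativity of $Q$ is a consequence of Alikhanov's inequality \cite{Ali}, but we need a quantitative bound. For any bounded $v$, put $y=-\log(T-t)$ and define $Z$ by $Z(y)\,dy=k(t)v(t)\,dt$, extended by zero. For $s<t$ we have $\kappa(t-s)=k(s)\big(1-\frac{T-t}{T-s}\big)^{\alpha-1}$. Therefore
\[
2Q(v)=\iint\big(1-e^{-|y-y'|}\big)^{\alpha-1}Z(y)Z(y')\,dy\,dy'.
\]
The kernel equals $1+\sum_{i\ge1}\gamma_ie^{-i|y-y'|}$, with binomial coefficients $\gamma_i\ge ci^{-\alpha}$. The sum has Fourier transform $\sum_i2i\gamma_i/(i^2+\omega^2)\ge c(1+|\omega|)^{-\alpha}$. Thus $Q(v)\ge c\|Z\|_{H^{-\alpha/2}}^2$. By duality and interpolation,
\begin{equation}\label{coer}
\Big(\int_0^Tk\,v\,\zeta\Big)^2\le C\,Q(v)\,\|\zeta\|_{L^2}^{2-\alpha}\|\zeta\|_{H^1}^{\alpha}
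\end{equation}
for $\zeta\in H^1$ supported in a fixed compact subinterval of $(0,T)$. For $\delta>0$ the cost is strictly convex in $v$, so the optimal control is unique.

\emph{The switching function.} Add the state $I_+[(1-u)x]$, whose adjoint is $k$. The adjoint of $x$ satisfies $p=I_-[uG'(x)p+(1-u)k]$. We divide the switching function by the positive factor $G(x)$ and write $\phi=p-k(1+\delta x)$. Along an optimal process $u\phi=\phi_+$. Using $G'(x)=(1+\delta x)^{-2}$, we obtain
\begin{equation}\label{phi}
\phi=\psi+I_-F,\qquad F=G'(x)\phi_+,\qquad\psi=\psi_0-\delta\big(kx+I_-[kv]\big).
\end{equation}
On $(\tau,T)$ we have $\psi<0$, so $\phi_+\le I_-\phi_+$. Gronwall's inequality gives $\phi_+=0$ there, and hence $\phi=\psi<0$. On $[0,\tau]$, the function $\phi$ is bounded uniformly for small $\delta$, and $\phi\ge\psi\ge c(\tau-t)-C\delta$. This proves the statement about $u_0$. For small $\delta>0$, it shows that the first and last zeros $a,b$ of $\phi$ lie in $[\tau-C\delta,\tau]$. Put $d=b-a$.

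\emph{Proof of (i).} Apply Lemma 2.1 to $x$ and to $I_-[kv]$, as in the derivation of (\ref{exp}). Near $\tau$,
\begin{equation}\label{psi}
\Delta_h\psi(t)=B(t)\,\Delta_h\R\tilde u(t)-\ell(t)h+O\big(h^2+\delta|h|^{3\alpha/2}\big),
\end{equation}
where now
\[
B(t)=-\delta k(t)G(x(t)),\qquad\ell(t)=-\psi_0'(t)+O(\delta).
\]
Define $w$ by (\ref{w}). Since $u=1$ on $[0,a]$, we have $x(a)\to x_0E_\alpha(\tau^\alpha)$. Also $\ell(a)\to\alpha k(\tau)/s_\alpha$. Hence $w$ has the asymptotic value claimed for $b-a$, and in particular $\delta\asymp w^{1-\alpha}$.

By (\ref{phi}), $\psi(a)\le0=\psi(b)$. Then (\ref{psi}) and (\ref{upper}) give $\ell(a)d\le C\delta d^\alpha+Cd^2$, so $d\le Mw$ for a fixed $M$.

It remains to control $I_-F$. By (\ref{psi}), $\psi$ has modulus of continuity $C(h+\delta h^\alpha)$ near $\tau$. For a small fixed $\varrho$ and $0<h\le\varrho$, let $S(h)$ be the supremum of $|\Delta_h\phi|$ on $[b-\varrho,b]$. We have $F=0$ after $b$, $0<G'\le1$ and $|G''|\le2\delta$. Hence $|\Delta_hF|\le S(h)+C\delta h^\alpha$ to the right of $b-\varrho$, and (\ref{phi}) gives
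\[
S(h)\le C(h+\delta h^\alpha)+\frac{\varrho^\alpha}{\Gamma(1+\alpha)}S(h).
\]
The last term can be absorbed. So $F$ also has modulus $C(h+\delta h^\alpha)$ there. It follows that $F(a+w\xi)/w$ is uniformly bounded in $C^\alpha$ on bounded intervals, and it vanishes for $\xi\ge M$. The function $(I_-F)(a+w\xi)/w$ is $w^\alpha$ times its right fractional integral. On $D=[-3,M+3]$ it is therefore $O(w^\alpha)$. By Lemma 2.1 with $F_1=0$, applied on a fixed larger interval, its increments consist of a linear term with coefficient $O(w^\alpha)$ and a remainder $O(w^\alpha|h|^{3\alpha/2})$.

Combining this with (\ref{psi}), we see that the functions (\ref{scale}) satisfy the assumptions of Lemma 3.1, with $\rho=Cw^{\alpha/2}$ and $q=B(a+w\xi)/B(a)\to1$. This proves (i).

\emph{The lower bound in (ii).} Let $x_\delta$, $v_\delta$ and $\psi$ belong to $u_\delta$. Let $v$ belong to another control $u$, and put $e=v-v_\delta$. Expanding the quadratic cost gives
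\begin{equation}\label{gap}
J(u)-J(u_\delta)=-\int_0^T\psi e+\delta Q(e)\ge\delta Q(e).
\end{equation}
The inequality is the first order optimality condition on the convex feasible set.

By (i), we can fix $0<\xi_1<\xi_2<1$, close to one, such that $c\le v_\delta\le x_0/4$ on $[a+d\xi_1,a+d\xi_2]$ for small $\delta$. If $u$ takes values in $\{0,1\}$, then $v=0$ where $u=0$, and $v\ge G(x_0)\ge x_0/2$ where $u=1$. Suppose that $u$ has at most $N$ switches, and divide this interval into $2N$ equal open cells. At least $N$ of them contain no switch. On each such cell, $e$ has constant sign and $|e|\ge c$.

Let $\zeta$ be the sum of tent functions of height one on these cells, each with the sign of $e$. Then
\[
\int_0^Tk\,e\,\zeta\ge cd,\qquad\|\zeta\|_{L^2}^2\le d,\qquad\|\zeta\|_{H^1}^2\le CN^2/d.
\]
By (\ref{coer}), $Q(e)\ge cd^{1+\alpha}N^{-\alpha}$. Since $d\asymp\delta^{1/(1-\alpha)}$, the lower bound follows from (\ref{gap}).

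\emph{The upper bound in (ii).} Divide $[a,b]$ into $\lceil N/2\rceil$ cells of equal length $h$. On each cell let $u$ be first $1$ and then $0$, with the same integral as $u_\delta$. Put $u=u_\delta$ elsewhere. This control has at most $N$ switches, and $e=0$ outside $[a,b]$.

On each cell, let $e_0$ be $u-u_\delta$ multiplied by the value of $G(x_\delta)$ at the left endpoint, and put $e_0=0$ elsewhere. Then $e_0$ is bounded, has integral zero on each cell, and satisfies $|e-e_0|\le Ch^\alpha+|I_+e|$. Moreover $|I_+e_0(t)|\le Ch^\alpha$. Indeed, the two cells nearest to $t$ contribute $O(h^\alpha)$, and the others contribute at most $Ch\kappa(h)$, by cancellation and the monotonicity of $\kappa$. Gronwall's inequality now gives
\[
|I_+e|+|e-e_0|\le Ch^\alpha.
\]
The oscillation of $\psi$ on a cell is at most $C(h+\delta h^\alpha)$. Since $\psi(b)=0$, we also have $|\psi|\le Cd$ on $[a,b]$. The identity in (\ref{gap}) therefore yields
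\[
J(u)-J(u_\delta)\le Cd(h+\delta h^\alpha)+Cd^2h^\alpha+C\delta dh^\alpha\le Cd^2N^{-\alpha}.
\]
This is the upper bound. Letting $N\to\infty$ shows that the infimum over $\{0,1\}$-valued controls is $J(u_\delta)$. By uniqueness and (i), it is not attained. \hfill$\square$

\medskip
The same problem illustrates Corollary 3.1. Fix any $\delta>0$ and $T>1+\delta x_0$. For $\alpha=1$, formula (\ref{phi}) gives $\psi=T-t-1-\delta x(T)$ and $\phi'=-1-G'(x)\phi_+$. So there is a unique optimal control, with one switch at the time $\tau_1$ determined by $\tau_1+\delta X=T-1$. Here $X$ is the stock reached at $\tau_1$ under $u=1$. For the undivided switching function, $\beta=G(X)$ and $B(\tau_1)=-\delta G(X)^2<0$. For every $\alpha<1$ close to one, this jump is replaced by a continuous transition, whose width $d$ satisfies
\[
\lim_{\alpha\uparrow1}d^{\,1-\alpha}=\frac{\delta X}{1+2\delta X}.
\]

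\section{Conclusion}

For Caputo dynamics, a simple zero of the switching function does not guarantee a stable switch. In single-input control-affine problems with limiting order above $1/2$, the sign of $p^TD_xf_1\,f_1$ decides between a jump and a continuous transition, and (\ref{main}) describes the transition. This criterion does not extend to orders at most $1/2$. In the resource problem of \cite{ALG}, an arbitrarily small saturation removes the jump at every order in $(0,1)$, although the jump persists at order one. Bang-bang controls with $N$ switches then approach the optimal cost at the exact rate $N^{-\alpha}$.

Two questions remain open. We have proved that one singular arc fills all but a vanishing fraction of the transition, but we have not excluded further, much shorter arcs near its two ends. Also, Remark 3.1 shows that other coefficients matter when $\alpha\le1/2$, and it would be interesting to classify the transitions of general systems in that range.

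\begin{thebibliography}{99}

\bibitem{ALG} H. M. Ali, F. Lobo Pereira and S. M. A. Gama\newline
A new approach to the Pontryagin maximum principle for nonlinear fractional optimal control problems, Math. Methods Appl. Sci., 39 (2016), pp. 3640--3649; arXiv preprint, March 2015.

\bibitem{Fel} U. Felgenhauer\newline
On stability of bang-bang type controls, SIAM J. Control Optim., 41 (2003), pp. 1843--1867.

\bibitem{BB} M. Bergounioux and L. Bourdin\newline
Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints, ESAIM Control Optim. Calc. Var., 26 (2020), article 35.

\bibitem{LY} P. Lin and J. Yong\newline
Controlled singular Volterra integral equations and Pontryagin maximum principle, SIAM J. Control Optim., 58 (2020), pp. 136--164.

\bibitem{YM} S. Sh. Yusubov and E. N. Mahmudov\newline
Necessary optimality conditions for quasi-singular controls for systems with Caputo fractional derivatives, Archives of Control Sciences, 33 (2023), pp. 463--496.

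\bibitem{Mat} I. Matychyn\newline
Time-optimal control of linear fractional systems, arXiv:1409.3946 (2014).

\bibitem{Gom} M. Gomoyunov\newline
Optimal control problems with a fixed terminal time in linear fractional-order systems, arXiv:1909.10985 (2019).

\bibitem{ALP} M. Allen, E. Lindgren and A. Petrosyan\newline
The two-phase fractional obstacle problem, SIAM J. Math. Anal., 47 (2015), pp. 1879--1905.

\bibitem{Sil} L. Silvestre\newline
Regularity of the obstacle problem for a fractional power of the Laplace operator, Comm. Pure Appl. Math., 60 (2007), pp. 67--112.

\bibitem{Lan} N. S. Landkof\newline
Foundations of Modern Potential Theory, Springer (1972).

\bibitem{GSS} J. Gatheral, A. Schied and A. Slynko\newline
Transient linear price impact and Fredholm integral equations, Math. Finance, 22 (2012), pp. 445--474.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev\newline
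Fractional Integrals and Derivatives: Theory and Applications, Gordon and Breach (1993).

\bibitem{Ali} A. A. Alikhanov\newline
A priori estimates for solutions of boundary value problems for fractional-order equations, Differential Equations, 46 (2010), pp. 660--666.

\end{thebibliography}

\end{document}
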